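# False Alarm Dependence of the Optimal Average Detection Probability over Flat Fading Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Coherent Neyman-Pearson detection over a flat fading Gaussian channel is studied for a transmitter that knows the channel state and adapts its power optimally under an average power limit. The fading distribution has a density, and the same false alarm level α is imposed in every state. The question addressed is what the optimal average detection probability at one level implies about the other levels. First, the optimized receiver operating characteristic is proved to be concave for α ≥ Q(2), with or without a peak power limit. Without a peak limit, this threshold is sharp for each individual fading distribution of finite mean: at every α < Q(2), concavity fails for an interval of average power limits. Second, again without a peak limit, raising α is shown to change the miss probability, normalized by 1 − α, exactly as if the noise power were multiplied by an independent unit-mean random variable known at both ends. The distribution of this variable depends only on the two levels. Consequently, a channel that is at least as good as another at all power limits for some α remains so for every larger α. The reverse implication fails for every pair of levels.**

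***Index Terms*– Neyman-Pearson, power allocation, fading, receiver operating characteristic, stochastic ordering.**

## I. Introduction

When channel state information (CSI) is available at the transmitter, the performance of a fading channel is the value of a power allocation problem. Such problems are solved in [1] for ergodic capacity and in [2] for outage probability. In the Neyman-Pearson (NP) framework, the problem also involves the false alarm level $\alpha$, and each level calls for a different policy.

The dependence of the detection probability on power is well understood. In [3], it is shown that the detection probability in Gaussian noise is concave in the signal power if and only if $\alpha\ge Q(2)$, where $Q$ is the standard Gaussian tail function. In [4], Sarıtaş *et al.* maximize the average detection probability over a flat fading channel. They prove that the optimal value is concave in the average power limit and that there is no duality gap, and they identify a jump in the optimal policy for $\alpha<Q(2)$. In [5] and [6], the critical level $e^{-2}$ is obtained for noncoherent detection and for multiple-antenna radar, respectively. Randomization among detectors is studied in [7]. The convexity results in [3]–[6] all keep $\alpha$ fixed.

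In a separate line of work, fading channels are compared through stochastic orders. In [8], the Laplace transform order is shown to rank average error rates and capacities at fixed power. It is also noted there that this order does not rank capacities under optimal power adaptation. An order based on ergodic capacity is developed in [9].

In this paper, the optimal value in [4] is studied as a function of $\alpha$. This function is plotted in [4, Figs. 3–6] for several channels, and the plots suggest two questions. Is it concave, as the receiver operating characteristic (ROC) of a fixed testing problem is [10]? Does a ranking of two channels at one level carry over to other levels? Neither answer is evident, since the function is a supremum of concave curves and each channel uses its own policy at each level. To the best of our knowledge, these questions have not been considered before. The contributions are as follows:

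- Without a peak limit and for $\alpha>Q(2)$, the optimal value is shown to satisfy a partial differential equation that does not involve the fading distribution (Proposition 1).
- The optimized ROC is proved to be concave on $[Q(2),1)$ under any convex power constraints. Without a peak limit, concavity fails at each smaller level for every fading density of finite mean and suitable power limits (Theorem 1).
- Without a peak limit, an increase in $\alpha$ is shown to be equivalent to a random fluctuation of the noise power. This holds at all levels, including those at which the policy jumps (Theorem 2).
- In the same setting, a ranking that holds at all power limits is shown to extend to larger levels, but in general not to smaller ones (Theorem 3).

For fixed power, an identity resembling Theorem 2 can be read off from the Laplace transform of Ornstein-Uhlenbeck passage times [11]. The proof for optimal policies borrows the Stieltjes and exponential representations of Rogers [12] and Kwaśnicki [13], and it was guided by their connection with elliptic equations in [14].

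Sec. II states the problem, Sec. III contains the results, and Sec. IV gives a closed-form example. Sec. V concludes, and the theorems are proved in the Appendix.

## II. Problem Formulation

As in [4], the receiver decides between

$$\mathcal H_0: Y=\sigma N,\qquad \mathcal H_1: Y=\sqrt P\,h+\sigma N, \tag{1}$$

where $N\sim\mathcal N(0,1)$, $h$ is the channel gain, and $P$ is the transmit power. The receiver knows $h$ and $\sigma$, and the transmitter knows $\gamma\triangleq h^2/\sigma^2$. Throughout, $\gamma$ is a positive random variable with a probability density function (PDF).

Let $\varphi$ be the standard Gaussian PDF and let $t\triangleq Q^{-1}(\alpha)$. In each state, the receiver applies the NP test of level $\alpha$, whose detection probability is $Q(t-\sqrt{P\gamma})$. The optimal average detection probability under the power limit $\bar P>0$ is

$$v_\gamma(\alpha,\bar P)\triangleq\sup\Big\{\mathbb E\,Q\big(t-\sqrt{P(\gamma)\gamma}\big):\ P(\cdot)\ge0,\ \mathbb E P(\gamma)\le\bar P\Big\}. \tag{2}$$

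No peak limit is imposed unless it is stated. The map $\alpha\mapsto v_\gamma(\alpha,\bar P)$ is called the *optimized ROC*. A channel $\gamma$ *dominates* a channel $\tilde\gamma$ at level $\alpha$ if $v_\gamma(\alpha,\bar P)\ge v_{\tilde\gamma}(\alpha,\bar P)$ for all $\bar P>0$.

## III. Dependence on the False Alarm Level

### A. Tangent Points and Dual Problem

Let $a=\sqrt{P\gamma}$ be the received amplitude, and let $\Lambda_0(a)$ be the derivative of $Q(t-a)$ with respect to $a^2$. Then

$$\Lambda_0(a)=\frac{\varphi(a-t)}{2a},\qquad \frac{\partial\ln\Lambda_0}{\partial a}=-\frac{D(a)}a,\qquad D(a)\triangleq a^2-ta+1. \tag{3}$$

For $t\le2$, $\Lambda_0$ decreases strictly from $\infty$ to $0$. For $t>2$, $D$ has roots $a_-<1<a_+$ with $a_-a_+=1$. In that case, by [3] and [4, Lemma 3], a unique line lies above the graph of $x\mapsto Q(t-\sqrt x)$ and touches it at two points $b_1^2$ and $b_2^2$, where $0<b_1\le a_-$ and $b_2\ge a_+$. Its slope $s_*$ satisfies

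$$\varphi(b_i-t)=2s_*b_i,\qquad Q(t-b_2)-Q(t-b_1)=s_*(b_2^2-b_1^2). \tag{4}$$

**Lemma 1.** *Let $t>2$ and $M\triangleq(b_1+b_2)/2$. Then $b_1<a_-$ and $b_2>a_+$, the quantities $b_1,b_2,s_*$ are smooth in $t$, and*

$$\frac{d\ln s_*}{dt}=-\frac1M,\qquad \eta\triangleq(b_2-b_1)\Big(t-M-\frac1M\Big)>0,\qquad \frac t4<M<t. \tag{5}$$

*Proof:* By (4), $s_*$ is a weighted mean of $\Lambda_0$ over $(b_1,b_2)$, so $\Lambda_0-s_*$ takes both signs there. This excludes $b_1=a_-$ and $b_2=a_+$. The first equation in (4) therefore defines $b_i$ locally as a smooth function of $(t,s_*)$.

The difference of the two sides of the second equation has partial derivatives $-(b_2^2-b_1^2)$ in $s_*$ and $-2s_*(b_2-b_1)$ in $t$. The implicit function theorem gives smoothness and the first formula.

Next, (4) yields $\ln(b_2/b_1)=(b_2-b_1)(t-M)$. The logarithmic mean is smaller than the arithmetic mean, so $\ln(b_2/b_1)>(b_2-b_1)/M$. Hence $\eta>0$ and $M<t$. Finally, $M>a_+/2>t/4$. ∎

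Let $\Lambda$ equal $s_*$ on $[b_1,b_2]$ when $t>2$, and $\Lambda_0$ otherwise. Thus $\Lambda$ is the slope of the concave envelope of the detection probability. For $s>0$, define

$$m(t,s)\triangleq\min_{a\ge0}\{Q(a-t)+sa^2\}=\int_0^\infty 2a\min\{s,\Lambda(a)\}\,da. \tag{6}$$

Unless $t>2$ and $s=s_*$, the minimizer $A(t,s)$ is the unique solution of $\Lambda(A)=s$, and the second expression follows from (4). Let

$$g_\gamma(t,\lambda)\triangleq\mathbb E\,m(t,\lambda/\gamma),\qquad P_\lambda(\gamma)\triangleq A(t,\lambda/\gamma)^2/\gamma.$$

The duality result of [4] takes the following form.

**Lemma 2.** *The map $\lambda\mapsto\mathbb EP_\lambda$ is a continuous decreasing bijection of $(0,\infty)$, and $P_\lambda$ is optimal for $\bar P=\mathbb EP_\lambda$. Moreover,*

$$1-v_\gamma=\max_{\lambda>0}\{g_\gamma-\lambda\bar P\},\qquad g_\gamma=\min_{\bar P>0}\{1-v_\gamma+\lambda\bar P\}. \tag{7}$$

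*Proof:* The function $A(t,\cdot)$ decreases strictly from $\infty$ to $0$ with at most one discontinuity, and $\lambda P_\lambda\le1$. Since $\gamma$ has a PDF, the first claim follows from bounded and monotone convergence. By (6), every feasible policy has average miss probability at least $g_\gamma-\lambda\bar P$. Equality holds for $P_\lambda$ when $\bar P=\mathbb EP_\lambda$. ∎

### B. A Fading-Independent Equation

For the multiplier $\lambda$ that corresponds to $\bar P$, write $A=A(t,\lambda/\gamma)$ and define

$$w\triangleq\frac{A\,\varphi(A-t)}{D(A)},\qquad \bar a\triangleq\frac{\mathbb E[wA]}{\mathbb E[w]}. \tag{8}$$

For $t\neq2$, $D(A)$ is bounded away from zero. Hence $w$ is positive and bounded, and $\bar a$ is a weighted mean of the received amplitude. Partial derivatives are denoted by subscripts below.

**Proposition 1.** *For $\alpha>Q(2)$ and any fading PDF, $v=v_\gamma$ satisfies*

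$$\varphi(t)^2v_{\alpha\alpha}=-D(\bar a)\,\mathbb E[w] \tag{9}$$

*and*

$$\varphi(t)^2\big(v_{\alpha\alpha}v_{\bar P\bar P}-v_{\alpha\bar P}^2\big)=v_{\bar P}^2-t\varphi(t)\,v_{\bar P}\,v_{\alpha\bar P}. \tag{10}$$

*Proof:* Let $z=A-t$. From $\Lambda_0(A)=s$, one obtains $A_t=zA/D(A)$ and $sA_s=-A/D(A)$. Since $m_t=\varphi(z)=2sA$ and $m_s=A^2$,

$$s^2m_{ss}=-w,\qquad s\,m_{ts}=zw,\qquad m_{tt}+t\,m_t=(1+tz)w. \tag{11}$$

These terms are bounded in $s$, locally uniformly in $t<2$. Differentiation and expectation can therefore be exchanged, and $g=g_\gamma$ satisfies

$$g_{tt}-t\lambda g_{t\lambda}+\lambda^2g_{\lambda\lambda}+t\,g_t=0. \tag{12}$$

By (7), $v=1-g+\lambda\bar P$ with $g_\lambda=\bar P$, and $g_{\lambda\lambda}<0$. Hence

$$v_{\bar P}=\lambda,\quad v_{\bar P\bar P}=\frac1{g_{\lambda\lambda}},\quad v_{t\bar P}=-\frac{g_{t\lambda}}{g_{\lambda\lambda}},\quad v_t=-g_t,\quad v_{tt}=-g_{tt}+\frac{g_{t\lambda}^2}{g_{\lambda\lambda}}.$$

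Also, $\varphi(t)^2v_{\alpha\alpha}=v_{tt}+tv_t$ and $v_{t\bar P}=-\varphi(t)v_{\alpha\bar P}$. Substituting (11) gives (9), and substituting (12) gives (10). ∎

Equation (12) is elliptic for $|t|<2$, and it loses ellipticity at the critical level $\alpha=Q(2)$ of [3] and [4].

### C. Concavity of the Optimized ROC

**Theorem 1.**

*(i) For every fading PDF and every $\bar P$, the optimized ROC is concave on $[Q(2),1)$. This remains true if the supremum in (2) is taken over any nonempty convex set of nonnegative policies that does not depend on $\alpha$. In particular, it holds under a peak limit.*

*(ii) Let $\mathbb E\gamma<\infty$ and $0<\alpha<Q(2)$, with no peak limit. Then there is a nonempty open interval of values of $\bar P$ for which*

$$\liminf_{\epsilon\to0}\frac{v_\gamma(\alpha+\epsilon,\bar P)+v_\gamma(\alpha-\epsilon,\bar P)-2v_\gamma(\alpha,\bar P)}{\epsilon^2}>0. \tag{13}$$

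*Proof:* See Appendix A. ∎

For $\alpha<Q(2)$, the optimal policy never uses an amplitude in $(a_-,a_+)$, as observed in [4, Theorem 2]. The mean amplitude $\bar a$, however, must cross this interval as $\bar P$ varies, and (13) holds whenever $\bar a$ lies inside it.

Under (13), a fair coin shared by the two ends improves on the optimal scheme of [4]. The coin selects one of the levels $\alpha\pm\epsilon$ together with its optimal policy. The false alarm probability remains $\alpha$ in every channel state, and the average power remains $\bar P$.

### D. Equivalence of Levels and Ranking of Channels

For $0<\operatorname{Re}p<1$ and $k=0,1,\dots$, let

$$n_k(t,p)\triangleq\int_0^\infty a^k\Lambda(a)^p\,da. \tag{14}$$

**Theorem 2.** *Let $0<\alpha_1<\alpha_2<1$, with no peak limit. There is a positive nonconstant random variable $V$ with $\mathbb EV=1$ such that, for every $\bar P>0$ and every $\gamma$ that has a PDF and is independent of $V$,*

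$$\frac{1-v_\gamma(\alpha_2,\bar P)}{1-\alpha_2}=\frac{1-v_{\gamma/V}(\alpha_1,\bar P)}{1-\alpha_1}. \tag{15}$$

*The distribution of $V$ depends only on the two levels. With $t_j=Q^{-1}(\alpha_j)$, it is determined by*

$$\mathbb E\,V^{1-p}=\Big(\frac{1-\alpha_1}{1-\alpha_2}\Big)^{p}\,\frac{n_1(t_2,p)}{n_1(t_1,p)},\qquad 0<p<1. \tag{16}$$

*Proof:* See Appendix B. ∎

The channel $\gamma/V$ is the original channel with noise power $\sigma^2V$, where $V$ is known at both ends. The same $V$ serves for all fading distributions and all power limits.

**Theorem 3.** *Let $0<\alpha_1<\alpha_2<1$, with no peak limit.*

*(i) If $\gamma$ dominates $\tilde\gamma$ at level $\alpha_1$, then it dominates $\tilde\gamma$ at level $\alpha_2$.*

*(ii) There are fading PDFs for which $\gamma$ dominates $\tilde\gamma$ at level $\alpha_2$, while neither dominates the other at level $\alpha_1$.*

*Proof:* See Appendix C. ∎

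Part (i) has two direct consequences. First, $v_\gamma(\alpha,c\bar P)=v_{c\gamma}(\alpha,\bar P)$. Hence the smallest power margin $c$ with which one channel matches another at all power limits is nonincreasing in $\alpha$, and it only has to be verified at the strictest level of interest.

Second, $1-v_\gamma(1/2,\bar P)$ is the minimum average bit error rate of antipodal signaling with power adaptation. Dominance at any $\alpha<1/2$ therefore also ranks these error rates.

## IV. An Analytical Example

Let $\gamma$ be uniform on $(0,\gamma_0)$, a case that is evaluated numerically in [4]. Let $\hat a=A(t,\lambda/\gamma_0)$. The set $B$ of amplitudes in use is $(0,\hat a)$, with $[b_1,b_2]$ removed if $t>2$.

On $B$, the substitution $\gamma=\lambda/\Lambda_0(a)$ gives $d\gamma/\gamma=D(a)\,da/a$ and $w\,d\gamma=2\lambda a\,da$. In addition, $\gamma\,dQ(t-a)=\lambda\,d(a^2)$, which by (4) also holds across the jump. Therefore,

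$$\gamma_0\bar P=\int_BaD(a)\,da,\qquad v=Q(t-\hat a)-\frac{\hat a\,\varphi(\hat a-t)}2,\qquad \bar a=\frac{\int_Ba^2\,da}{\int_Ba\,da}. \tag{17}$$

For $t<2$, (9) becomes

$$\varphi(t)^2v_{\alpha\alpha}=-\tfrac12\,\hat a\,\varphi(\hat a-t)\,D(2\hat a/3),$$

which can be confirmed by differentiating (17).

For $t>2$, $\bar a$ increases with $\bar P$, so the condition $a_-<\bar a<a_+$ defines a single interval of power limits. As $t\downarrow2$, the points $a_\pm$, $b_1$, and $b_2$ tend to $1$. The interval then shrinks to $\hat a=3/2$, that is, to $\gamma_0\bar P=9/64$. Concavity is thus lost at $\bar P\,\mathbb E\gamma=9/128$, or about $-11.5$ dB. This is well below the values $0$ dB and $3$ dB used for the ROC plots in [4].

## V. Conclusions and Extensions

The optimal average detection probability has been analyzed as a function of the false alarm level. Under an average power limit, $Q(2)$ has been shown to be the exact threshold for concavity at all power limits, for every fading PDF of finite mean. An increase in the level has been represented as a unit-mean fluctuation of the noise power, so that channel rankings extend to larger levels.

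The proof of Theorem 1(i) is pointwise in the channel state, so it also covers policies based on imperfect CSI. Theorems 2 and 3 have been proved only without a peak limit. Their extension to peak-limited transmitters and the size of the gain in Theorem 1(ii) are left open.

## Appendix

### A. Proof of Theorem 1

Let $L(\alpha)>0$ be an affine function, and let $c\triangleq d\ln L/dt$. Consider a path along which both $\alpha$ and $La^2$ are affine in a parameter $\epsilon$, and let dots denote derivatives in $\epsilon$. Then $\ddot t=t\dot t^2$ and $\ddot a=-\dot a^2/a-2c\,\dot a\dot t$. With $z=a-t$,

$$\begin{aligned}\frac{d^2}{d\epsilon^2}Q(t-a)&=\varphi(z)\big[\ddot a-\ddot t-z(\dot a-\dot t)^2\big]\\&=-\varphi(z)\Big[\frac{D(a)}a\,\dot a^2-2(z-c)\,\dot a\dot t+a\,\dot t^2\Big].\end{aligned}\tag{18}$$

*Part (i).* Fix $\alpha_0=Q(t_0)$ with $t_0<2$. There is a number $c_0$ with

$$\max\{-t_0/2,\,-1-t_0\}<c_0<1-t_0.$$

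Take $L(\alpha)=1-c_0(\alpha-\alpha_0)/\varphi(t_0)$, so that $c=c_0$ at $\alpha_0$. On some open interval $J\ni\alpha_0$, one has $L>0$, $t+2c>0$, and $|t+c|<1$. On $J$, for all $a>0$,

$$D(a)-(z-c)^2=a(t+2c)+1-(t+c)^2>0.$$

The quadratic form in (18) is therefore nonnegative. Hence $(\alpha,x)\mapsto Q\big(t-\sqrt{x/L(\alpha)}\big)$ is jointly concave on $J\times[0,\infty)$.

Let $P_1,P_2$ be admissible policies, let $\alpha_1,\alpha_2\in J$, and let $\alpha=\theta\alpha_1+(1-\theta)\alpha_2$ with $\theta\in[0,1]$. Since $L$ is affine,

$$P=\frac{\theta L(\alpha_1)P_1+(1-\theta)L(\alpha_2)P_2}{L(\alpha)}$$

is a convex combination of $P_1$ and $P_2$, so it is admissible. Apply joint concavity to the points $(\alpha_j,L(\alpha_j)P_j\gamma)$, take expectations, and then take suprema over $P_1$ and $P_2$. This shows that the optimized ROC is concave on $J$.

Since $\alpha_0$ is arbitrary, it is concave on $(Q(2),1)$. It is Lipschitz in $t$, so the endpoint $Q(2)$ is included.

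*Part (ii).* Fix $t>2$ and $\lambda>0$. Almost surely $A\notin[b_1,b_2]$, so $\zeta\triangleq2(A-\bar a)/D(A)$ is bounded. For small $|\epsilon|$, use the policy $(1+\epsilon\zeta)P_\lambda$ at the level $\alpha-\epsilon\varphi(t)$. Since $\lambda P_\lambda=A\varphi(A-t)/2$,

$$\lambda\,\mathbb E[\zeta P_\lambda]=\mathbb E[w(A-\bar a)]=0,$$

and the average power is unchanged.

This path has $L\equiv1$. At $\epsilon=0$, it has $\dot t=1$ and $\dot a=A(A-\bar a)/D(A)$, and (18) equals

$$-w\big[(A-\bar a)^2-2(A-t)(A-\bar a)+D(A)\big]=-w\big[D(\bar a)+t(A-\bar a)\big].$$

The first two derivatives along the path are bounded uniformly in $\gamma$ and in small $\epsilon$. The average detection probability along the path therefore has second derivative $-D(\bar a)\mathbb E[w]$ at $\epsilon=0$. It is a lower bound on the optimized ROC, with equality at $\epsilon=0$. Hence (13) holds whenever $D(\bar a)<0$.

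It remains to find such a $\lambda$. By bounded convergence, $\bar a$ is continuous in $\lambda$. Since $\lambda w=\gamma\varphi(A-t)^2/(2D(A))$, both $\lambda w$ and $\lambda wA$ are bounded by a constant multiple of $\gamma$. As $\lambda\to\infty$, $A\to0$, and $\mathbb E\gamma<\infty$ gives

$$\lambda\mathbb E[w]\to\tfrac12\varphi(t)^2\,\mathbb E\gamma,\qquad \lambda\mathbb E[wA]\to0.$$

Thus $\bar a\to0$. On the other hand, Fubini's theorem and (3) give

$$\int_0^\infty\mathbb E\Big[w\Big(A-\frac t2\Big)\Big]\frac{d\lambda}\lambda=\Big(\int_0^{b_1}+\int_{b_2}^\infty\Big)\Big(a-\frac t2\Big)\varphi(a-t)\,da.$$

The integral over $(b_2,\infty)$ exceeds $\varphi(b_2-t)=2s_*b_2$. Since $tb_1/2<a_+a_-=1$, the integral over $(0,b_1)$ exceeds $-\varphi(b_1-t)=-2s_*b_1$. The sum is positive, so $\bar a>t/2$ for some $\lambda$.

By continuity, $\bar a=t/2$ for some $\lambda$, and there $D(\bar a)=1-t^2/4<0$. The inequality persists on an open interval of multipliers. By Lemma 2, this corresponds to an open interval of power limits. ∎

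### B. Proof of Theorem 2

The aim is to write $m(t_2,\cdot)$ as a positive mixture of rescalings of $m(t_1,\cdot)$, where $t_2<t_1$. By (6),

$$\int_0^\infty s^{p-2}m(t,s)\,ds=\frac{2n_1(t,p)}{p(1-p)},\qquad 0<\operatorname{Re}p<1. \tag{19}$$

The main task is therefore to show that

$$R(p)\triangleq n_1(t_2,p)/n_1(t_1,p)$$

is a positive definite function of $\xi$ on the line $p=\frac12+i\xi$.

A Hermitian function $\chi(\xi)$ is *conditionally positive definite* (CPD) if $\sum c_j\bar c_k\chi(\xi_j-\xi_k)\ge0$ whenever $\sum c_j=0$. By Schoenberg's theorem, $e^\chi$ is then positive definite [15, Ch. 4]. Nonnegative mixtures of CPD functions are CPD.

On the line above, real affine functions of $p$ and the function $p^2$ are CPD. So are $1/(\kappa-p)$ for $\kappa\ge1$ and $1/(p-\kappa)$ for $\kappa\le0$, since they are Fourier transforms of one-sided exponentials.

**1) Differential equations.** Let primes denote derivatives in $t$. For $t\ne2$,

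$$n_1'=(1-p)\,n_0,\qquad n_0'=p\,(n_1-t\,n_0+\eta s_*^p), \tag{20}$$

where the last term is absent for $t<2$.

To see this, note that $\partial_t\ln\Lambda$ equals $a-t$ outside $[b_1,b_2]$ and, by Lemma 1, equals $-1/M$ inside. Differentiation under the integral gives the second equation.

Outside $[b_1,b_2]$, (3) gives $a\,\partial_t\ln\Lambda=-1-a\,\partial_a\ln\Lambda$. Over $[b_1,b_2]$, where $\Lambda$ is constant, both sides integrate to $-(b_2-b_1)$. Hence

$$n_1'=-pn_0-\int_0^\infty a\,\partial_a(\Lambda^p)\,da=(1-p)n_0.$$

For any solution of (20), the quantity $W\triangleq\operatorname{Im}(n_0\bar n_1)$ satisfies

$$W'+t\operatorname{Re}(p)\,W=\operatorname{Im}(p)\big(|n_0|^2-t\operatorname{Re}(n_0\bar n_1)+|n_1|^2\big)+\eta\operatorname{Im}(p\,s_*^p\,\bar n_1). \tag{21}$$

**2) The case $t_2<t_1<2$.** Let $\mathcal P$ be the class of real analytic functions on $(0,1)$ that continue analytically to the upper half-plane with nonnegative imaginary part. By Loewner's theorem, these are the operator monotone functions on $(0,1)$, so $\mathcal P$ is closed under finite pointwise limits. Each $y\in\mathcal P$ has the representation

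$$y(p)=y(\tfrac12)+b\,(p-\tfrac12)+\int_{\mathbb R\setminus(0,1)}\Big(\frac1{\kappa-p}-\frac1{\kappa-1/2}\Big)\rho(d\kappa) \tag{22}$$

with $b\ge0$ and $\rho\ge0$ [16, Ch. V]. It is shown next that $y_t\triangleq n_0/n_1\in\mathcal P$ for all $t<2$.

*Negative $t$.* Let $t<0$ and $0<p<1$. Integrating $\partial_a(a^{k+1}\Lambda^p)$ gives $(k+1-p)n_k=p(n_{k+2}-tn_{k+1})$. The positive ratios $r_k=n_{k+1}/n_k$ thus satisfy

$$r_k=\frac{\beta_k}{|t|+r_{k+1}},\qquad \beta_k=\frac{k+1}p-1. \tag{23}$$

Let $r_0^{(l)}$ be the value obtained from (23) when $r_l$ is replaced by zero. Since $0<r_l<\beta_l/|t|$, the number $r_0$ lies between $r_0^{(l)}$ and $r_0^{(l+1)}$. By the Seidel-Stern theorem, a continued fraction of this form with positive terms converges if $\sum\beta_k^{-1/2}=\infty$ [17]. Hence $r_0^{(l)}\to r_0$.

Now let $\operatorname{Im}p>0$. Then $\arg\beta_k=-\omega_k$, where $\omega_k\in(0,\pi)$ is strictly decreasing in $k$. If $r_{k+1}$ is zero or has its argument in $[-\omega_{k+1},0)$, then (23) gives $\arg r_k\in[-\omega_k,0)$. By downward induction, the rational functions $1/r_0^{(l)}$ belong to $\mathcal P$. So does their limit $y_t$.

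*The range $0\le t<2$.* For $\operatorname{Im}p>0$, let $(\tilde n_0,\tilde n_1)$ solve (20) with initial value $(y_{-1}(p),1)$ at $t=-1$. This solution is analytic in $p$ and never equals $(0,0)$.

For this solution, $W\ge0$ at $t=-1$, and the right side of (21) is positive for $|t|<2$. Hence $W>0$ for $-1<t<2$. It follows that $\tilde n_0/\tilde n_1$ is analytic with positive imaginary part. By linearity of (20), it continues $y_t$. Thus $y_t\in\mathcal P$.

*Conclusion.* Since $n_1(0,p)$ is a nonzero multiple of $\Gamma(1-p/2)$, (20) shows that $n_0$ and $n_1$ have no common zero for $t<2$. Then $n_0=y_tn_1$ implies $n_1\ne0$ in the strip $0<\operatorname{Re}p<1$, and

$$R(p)=\exp\int_{t_2}^{t_1}(p-1)\,y_t(p)\,dt.$$

By (22) and the identity $\frac{p-1}{\kappa-p}=\frac{\kappa-1}{\kappa-p}-1$, the integrand is CPD. Hence $R$ is positive definite.

**3) The case $2<t_2<t_1$.** Here the right side of (21) has no evident sign. Instead, the argument of $n_1$ is followed along the real $p$-axis.

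*a) Bounded argument.* Put $u=|\ln(\Lambda(a)/s_*)|$. Let $G_1(u)$ and $G_2(u)$ be the values of $a^2/D(a)$ on $(0,b_1)$ and on $(b_2,\infty)$, respectively. By (3),

$$X_t(p)\triangleq s_*^{-p}n_1(t,p)=\frac{b_2^2-b_1^2}2+\int_0^\infty e^{pu}G_1(u)\,du+\int_0^\infty e^{-pu}G_2(u)\,du.$$

Take $q=a$ on the first branch and $q=1/a$ on the second. In both cases $0<q<a_-$, and

$$G_1=\frac{q^2}{D(q)},\quad -\frac{dq}{du}=\frac q{D(q)};\qquad\quad G_2=\frac1{D(q)},\quad -\frac{dq}{du}=\frac{q^3}{D(q)}.$$

The power series of $1/D(q)=(1-a_+q)^{-1}(1-a_-q)^{-1}$ has nonnegative coefficients and converges for $|q|<a_-$. By induction, each $(-d/du)^jG_i$ is also such a series. Hence $G_1$ and $G_2$ are completely monotone. By Bernstein's theorem [15, Ch. 1], they are Laplace transforms of nonnegative measures $\rho_1$ and $\rho_2$ on $[0,\infty)$.

On the first branch, $e^{-u}=2s_*a/\varphi(a-t)$ has an analytic inverse near $a=0$. So $G_1=\sum_{k\ge2}c_ke^{-ku}$ for large $u$. By uniqueness of Laplace transforms, $\rho_1$ consists of the masses $c_k\ge0$ at the integers $k\geq 2$. Consequently,

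$$X_t(p)=\frac{b_2^2-b_1^2}2+\sum_{k\ge2}\frac{c_k}{k-p}+\int_{[0,\infty)}\frac{\rho_2(d\kappa)}{\kappa+p},\qquad \sum_{k\ge2}\frac{c_k}k=\frac{b_1^2}2<\frac12. \tag{24}$$

This formula continues $X_t$ to the upper half-plane. Term by term, it gives $\operatorname{Im}(pX_t(p))>0$ there. Thus $X_t$ has no zeros there, and

$$\theta_t(p)\triangleq\arg(pX_t(p))-\arg p\in(-\pi,\pi)$$

is a bounded harmonic branch of $\arg X_t$. Its boundary value on $(0,2)$ is zero.

*b) Continuation of (20).* Let $\Omega$ be the sector $-\pi/2<\arg p<3\pi/2$ with the positive integers removed. Expanding the integrand at $a=0$ continues the part of (14) over $(0,b_2)$ to $\Omega$.

In the remaining part, write $\Lambda_0(a)^p=(\sqrt{8\pi}\,a)^{-p}e^{-p(a-t)^2/2}$. Turn the path into the ray $b_2+e^{-i\omega}[0,\infty)$ with $0\le\omega\le\pi/2$. The integral along this ray converges for $|\arg p-2\omega|<\pi/2$, and by Cauchy's theorem these integrals continue one another.

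Hence $n_0$ and $n_1$ are analytic on $\Omega$ for each $t>2$. Solutions of the linear system (20) with analytic initial values are analytic in $p$. By the identity theorem, (20) and (21) therefore hold on all of $\Omega$.

*c) Noninteger $p>2$.* Here $n_1$ is real. The boundary value $\theta_t(p)$ is $0$ if $n_1>0$ and $\pi$ if $n_1<0$. By (20), $H(t)\triangleq e^{pt^2/4}n_1(t,p)$ satisfies

$$H''=\Big[p^2\Big(\frac{t^2}4-1\Big)+\frac{3p}2\Big]H-p(p-1)\,\eta\,s_*^p\,e^{pt^2/4}. \tag{25}$$

Since $t>2$ and $\eta>0$, $H''<0$ wherever $H\le0$. Thus $H$ has no nonpositive local minimum.

As $t\to\infty$, the first term of (24) tends to infinity, the series stays bounded, and the integral is nonnegative. So $H>0$ for large $t$. It follows that $H(t_2)>0$ implies $H(t_1)>0$. Therefore, $\theta_{t_2}(p)\ge\theta_{t_1}(p)$ for all $p>2$ outside a countable set.

*d) Negative $p=-\kappa$.* Use the ray $a=b_2-i\tau$, $\tau\ge0$. On this ray,

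$$|\Lambda_0(a)^{-\kappa}|=s_*^{-\kappa}\,|a/b_2|^\kappa\,e^{-\kappa\tau^2/2},$$

and on $(0,b_2)$ one has $\Lambda^{-\kappa}\le s_*^{-\kappa}$. Lemma 1 gives $1<b_2<2t$ and $1/s_*=O(t^4)$. Hence $n_0$ and $n_1$ grow at most polynomially as $t\to\infty$.

By conjugate symmetry, $\operatorname{Im}n_1$ is an integral over the whole line $\operatorname{Re}a=b_2$. Moving this line to $\operatorname{Re}a=t$ gives

$$\operatorname{Im}n_1=-\frac{(8\pi)^{\kappa/2}}2\int_{-\infty}^\infty(t-i\tau)^{1+\kappa}e^{-\kappa\tau^2/2}\,d\tau,$$

which is negative for large $t$.

By part a), $\operatorname{Im}n_1\le0$ for all $t>2$, so any zero in $t$ would be a double zero. The imaginary parts solve the homogeneous version of (20), and a double zero would make them vanish identically. Hence $\operatorname{Im}n_1<0$ for all $t>2$.

Now (21) gives

$$\big(e^{-\kappa t^2/2}W\big)'=\kappa\,\eta\,s_*^{-\kappa}\,e^{-\kappa t^2/2}\operatorname{Im}n_1<0.$$

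By the growth bound, $e^{-\kappa t^2/2}W\to0$ as $t\to\infty$. So $W>0$, and

$$\partial_t\theta_t(p)=\operatorname{Im}\frac{n_1'}{n_1}=\frac{(1+\kappa)W}{|n_1|^2}>0.$$

Thus $\theta_{t_2}(p)<\theta_{t_1}(p)$ for all $p<0$.

*e) Conclusion.* The boundary function $\delta=\theta_{t_2}-\theta_{t_1}$ is nonpositive on $(-\infty,0)$, zero on $(0,2)$, and nonnegative almost everywhere on $(2,\infty)$. A bounded harmonic function is the Poisson integral of its boundary values. Hence, for a real constant $C$,

$$\ln\frac{X_{t_2}(p)}{X_{t_1}(p)}=C+\frac1\pi\int_{\mathbb R}\Big(\frac1{\kappa-p}-\frac1{\kappa-1/2}\Big)\delta(\kappa)\,d\kappa. \tag{26}$$

By conjugate symmetry, this holds on the whole line $\operatorname{Re}p=\frac12$. The signs of $\delta$ make the right side CPD. Since $\ln R$ differs from it by a real multiple of $p$, $R$ is positive definite.

**4) Arbitrary $t_2<t_1$.** By (19) and dominated convergence, $n_1$ is continuous in $t$, also at $t=2$. A positive definite function has its largest modulus at $\xi=0$. Step 2 therefore shows that $|n_1(t,\frac12+i\xi)|/n_1(t,\frac12)$ is nondecreasing for $t<2$. In particular, $n_1(2,\frac12+i\xi)\ne0$.

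Limits and products preserve positive definiteness. Hence Steps 2 and 3 extend to all $t_2<t_1$.

**5) Inversion.** By Bochner's theorem, there is a nonnegative measure $K$ on $(0,\infty)$ such that $R(p)=\int u^{1-p}K(du)$ for $\operatorname{Re}p=\frac12$. By (19), the two sides of

$$m(t_2,s)=\int m(t_1,su)\,K(du) \tag{27}$$

have the same Mellin transform on that line, so they agree for almost every $s$. Both sides are nondecreasing and concave in $s$, so they agree for every $s>0$.

Letting $s\to\infty$ shows that $K$ has total mass $\nu\triangleq(1-\alpha_2)/(1-\alpha_1)$. Let $V/\nu$ have the distribution $K/\nu$. Then (27) reads

$$m(t_2,s)=\nu\,\mathbb E\,m(t_1,sV/\nu). \tag{28}$$

Hence $g_\gamma(t_2,\lambda)=\nu\,g_{\gamma/V}(t_1,\lambda/\nu)$. Since $\gamma/V$ has a PDF, (7) gives (15). Applying (19) to (28) for real $p$ gives (16).

Finally, the substitution $a=\tau/\sqrt p$ in (14) shows that $pn_1\to1$ and $\sqrt p\,n_0\to\sqrt{\pi/2}$ as $p\downarrow0$. So (16) gives $\mathbb EV=1$. By (20) and Fatou's lemma,

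$$\frac{\ln R(p)}p=-(1-p)\int_{t_2}^{t_1}\frac{n_0}{p\,n_1}\,dt\to-\infty\qquad(p\downarrow0).$$

A constant $V$ would give $R(p)=\nu^p$. Hence $V$ is nonconstant. ∎

### C. Proof of Theorem 3

By (7), $\gamma$ dominates $\tilde\gamma$ at level $\alpha_j$ if and only if $g_\gamma(t_j,\cdot)\le g_{\tilde\gamma}(t_j,\cdot)$. By (28), $g_\gamma(t_2,\lambda)=\nu\,\mathbb E\,g_\gamma(t_1,\lambda V/\nu)$, and the same holds for $\tilde\gamma$. This proves (i).

For (ii), let $Z_j$ have the distribution function $x\mapsto m(t_j,e^x)/(1-\alpha_j)$. If $F$ is the distribution function of $\ln\gamma$, then

$$g_\gamma(t_j,e^x)=(1-\alpha_j)\,\mathbb E\,F(x-Z_j). \tag{29}$$

By (6), $\mathbb Ee^{(p-1)Z_j}$ equals $2\int_0^\infty a\Lambda^p\,da$ divided by $p(1-\alpha_j)$. This is finite for $0<p<2$, so $\mathbb Ee^{|Z_j|/2}<\infty$.

By (28), $Z_2$ is distributed as $Z_1-\ln(V/\nu)$, with independent terms. Since $V$ is nonconstant, the characteristic functions $\psi_j$ of $Z_j$ satisfy $|\psi_2(\xi)|<|\psi_1(\xi)|$ for some small $\xi>0$. Choose $\beta>0$ with $\beta|\psi_2(\xi)|<1<\beta|\psi_1(\xi)|$, and let

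$$S(x)=e^{-\epsilon|x|}(1+\beta\cos\xi x).$$

Uniformly in $x$,

$$\Big|e^{\epsilon|x|}\,\mathbb ES(x-Z_j)-1-\beta\operatorname{Re}\big(e^{-i\xi x}\psi_j(\xi)\big)\Big|\le(1+\beta)\,\mathbb E\big[e^{\epsilon|Z_j|}-1\big],$$

and the bound tends to zero as $\epsilon\downarrow0$. For small $\epsilon$, therefore, $\mathbb ES(x-Z_2)$ is positive for all $x$, while $\mathbb ES(x-Z_1)$ takes both signs.

The derivative of $S$ is integrable and has integral zero. Let $\ln\tilde\gamma$ and $\ln\gamma$ have PDFs proportional to its positive and negative parts, respectively. The difference $\tilde F-F$ of their distribution functions is then a positive multiple of $S$. By (29), $g_{\tilde\gamma}-g_\gamma$ is positive at $t_2$ and takes both signs at $t_1$. ∎
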